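\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Reduced gradients at Zeno entry into nondegenerate sliding modes:\\
convergence for three relays, failure for four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the calculation of gradients for relay systems which enter a sliding mode after infinitely many switchings. We study smooth systems, affine in $k$ relay outputs, near a point on the intersection of the switching surfaces and within one interval of a piecewise constant control. At that point the relay matrix is assumed to be diagonally stable, the equivalent control to be interior, and finitely many normal velocities to be nonzero. Nothing is assumed about the number or the order of the switchings.
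For $k\le3$ we show that the state after the entry is a Lipschitz function of the initial state and the control. The adjoint calculation with infinitely many jumps converges at a uniform rate along every trajectory, and it gives the gradient almost everywhere. If the switching functions are affine, a Radau IIA procedure which locates $O(\log^2h)$ switchings keeps its classical order for the end state, and its discrete gradients converge along trajectories without simultaneous switchings.
The bound on $k$ is sharp. For an open set of linear systems with four relays, which satisfy the same hypotheses, the cost is differentiable at no point of an open cone of initial states, and the truncated adjoint gradients are unbounded at every point of that cone.
\end{abstract}

\section{Introduction}

Direct methods for optimal control of hybrid systems need gradients of the cost and of the constraints. Pytlak and Suski (\cite{ps1}) obtain them by locating each transition, integrating the sliding motion as index 2 differential--algebraic equations (DAEs) with a Radau IIA scheme, and solving discrete adjoint equations which jump at the transitions. Their theory is set on one switching surface, and their optimization algorithm (\cite{ps0}) assumes a bounded number of transitions.

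Finitely many transitions are also assumed in the classical sensitivity theory (\cite{gfb}) and in the theory of simultaneous crossings (\cite{bskr}). The method of finite elements with switch detection (\cite{nsad}) allows many surfaces and has convergent sensitivities, but it explicitly excludes Zeno solutions, that is, solutions with infinitely many switchings in finite time. Recent adjoint methods for DAEs with events (\cite{mzw}) likewise work with a finite list of events. Smoothing (\cite{sa}) avoids event location, and its analysis uses a one-sided Lipschitz condition.

With several relays these assumptions fail on open sets of systems. The intersection of the switching surfaces is then often reached along a spiral of finite duration (\cite{fil}, \cite{utk}, \cite{die}), and a nonsymmetric coupling of the relays in general destroys the one-sided Lipschitz condition. The adjoint equations have infinitely many jumps, and it is not clear that the cost has a gradient at all. Uniqueness results for relay systems (\cite{lsc}) do not address this question. Lipschitz estimates for the related Skorokhod problem (\cite{di}) need geometric conditions on the coupling which we do not impose.

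Our aim is to decide when the adjoint approach survives such an entry. We work locally, under the usual conditions for an attracting intersection and an explicit generic condition, (H1)--(H3) below. The answer depends on the number of relays. With at most three, the state after the entry is Lipschitz in the data, and the adjoint calculation converges along every trajectory and gives the derivative almost everywhere (Theorem~\ref{th:three}). For affine switching functions it can be carried out by a finite procedure (Theorem~\ref{th:num}). With four relays the cost can be nowhere differentiable on an open set, although the system is linear, has unique solutions and reaches the sliding mode in finite time. This persists under small changes of the drift and of the relay matrix (Theorem~\ref{th:four}).

The threshold has a geometric reason. To first order, the end state does not depend on the distance $V$ from the intersection, measured along the relay directions. What must be controlled is therefore $V$ times the sensitivity of the trajectory. With three relays the sections of the spiral are two-dimensional, the critical part of this product is an area, and every crossing contracts area. With four relays, contraction of volume no longer prevents stretching.

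Several ingredients are known. The equivalent control and Lyapunov functions like our $V$ come from sliding mode theory (\cite{utk}). The stretching in our example is produced by alternating oblique reflections, as in the nonuniqueness examples for the Skorokhod problem (\cite{man}, \cite{bek}). Chaos in systems with piecewise constant velocities appears in \cite{csr}. The alternative between smoothness and nowhere differentiability for series over chaotic maps appears in \cite{kmy}.

The paper is arranged as follows. Section~\ref{s:sliding} describes the motion near the intersection, and Section~\ref{s:ocp} introduces the adjoint equations. Section~\ref{s:three} treats at most three relays. The numerical procedure is analyzed in Section~\ref{s:num}, and the systems with four relays are constructed in Section~\ref{s:four}.

\section{Sliding mode on an intersection of surfaces}\label{s:sliding}

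Let us consider a system with $k$ relays,
\begin{equation}\label{sys}
x'=f(x)-B(x)s,\qquad s_i\in\Sgn g_i(x),\quad i=1,\dots,k,
\end{equation}
where $f$, $B$, $g$ are of class $C^\infty$, $\Sgn r=\{\sign r\}$ for $r\ne0$, and $\Sgn0=[-1,1]$. Solutions are absolutely continuous functions satisfying \eqref{sys} almost everywhere with a measurable $s$. As in \cite{ps1}, controls are piecewise constant. We work inside one control interval and include the control value $u$ and the time $t$ among the components of $x$, with $u'=0$ and $t'=1$. Derivatives with respect to the initial state thus include those with respect to $u$. With $y=g(x)$, $a=g_xf$ and $M=g_xB$ we have
\[
y'=a(x)-M(x)s .
\]
We fix a point $x^*$ of the intersection $\Gamma=\{g=0\}$, with time component $0$, and assume that

\medskip\noindent{\bf (H1)} $DM(x^*)+M(x^*)^TD$ is positive definite for some positive diagonal matrix $D$.
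\medskip

\noindent Multiplying each $g_i$ by a positive constant does not change the system, so we take $D=I$. All principal submatrices of $M$ are invertible near $x^*$, and $g_x$ has full rank there.

For $\sigma\in\{-1,0,1\}^k$ let $I(\sigma)=\{i:\sigma_i=0\}$ and $L_\sigma=\{\eta\in\R^k:\eta_i=0\text{ for }i\in I(\sigma)\}$. The {\it cell} $\sigma$ is the set of states with $\sign y=\sigma$. We define $s^\sigma(x)$ by
\[
s_i^\sigma=\sigma_i\quad(i\notin I(\sigma)),\qquad (a-Ms^\sigma)_i=0\quad(i\in I(\sigma)),
\]
and put $f^\sigma=f-Bs^\sigma$ and $v^\sigma=a-Ms^\sigma$. The functions $y_i$, $i\in I(\sigma)$, are first integrals of $f^\sigma$. We call $\sigma$ a {\it mode} if $|s_i^\sigma(x^*)|<1$ for all $i\in I(\sigma)$. In particular every orthant is a mode. Near $x^*$, an arc of $f^\sigma$ contained in the closed cell of a mode $\sigma$ solves \eqref{sys}. The remaining hypotheses are

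\medskip\noindent{\bf (H2)} $\sigma=0$ is a mode, that is, $s^*=M(x^*)^{-1}a(x^*)\in(-1,1)^k$;

\smallskip\noindent{\bf (H3)} $v_i^\sigma(x^*)\ne0$ for all $\sigma\in\{-1,0,1\}^k$ and all $i\notin I(\sigma)$.
\medskip

\noindent The number $v_i^\sigma$ is an affine function of $a$ in which $a_i$ has coefficient one. For given $M(x^*)$, therefore, (H3) only excludes finitely many hyperplanes of vectors $a(x^*)$. We say that the coordinate $y_i$ is {\it decreasing} in $\sigma$ if $\sigma_iv_i^\sigma(x^*)<0$.

These hypotheses allow all relays to switch infinitely often. For example, they hold for
\[
a=0,\qquad M=\begin{pmatrix}2&5&-2\\-2&2&5\\5&-2&2\end{pmatrix}.
\]
A point $(\alpha,0,-\beta)$ with $\alpha,\beta>0$ moves with velocity $(-9,5,-1)$ to $(0,5\alpha/9,-\beta-\alpha/9)$. Up to a symmetry of the system this is a point of the same form, so the switchings never stop before $y=0$.

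All estimates below are made in a neighborhood of $x^*$ of small radius $\varrho$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on the trajectory, and they remain valid when $\varrho$ is reduced.

Let us determine how a solution leaves a cell $\kappa$. Consider, at $x^*$, the problem
\begin{equation}\label{lcp}
s_i=\kappa_i\quad(i\notin I(\kappa)),\qquad s_i\in\Sgn(a-Ms)_i\quad(i\in I(\kappa)).
\end{equation}
By (H1) it is a strongly monotone variational inequality on a cube, so it has exactly one solution. Put $\sigma_i=\sign(a-Ms)_i$ for $i\in I(\kappa)$ and $\sigma_i=\kappa_i$ otherwise. Then $s=s^\sigma(x^*)$. If we had $\sigma_i=0$ and $s_i=\pm1$, replacing $\sigma_i$ by $s_i$ would contradict (H3). Hence $\sigma$ is a mode, which we call the {\it successor} $S(\kappa)$. No coordinate with index in $I(\kappa)$ is decreasing in $S(\kappa)$, and a mode is its own successor.

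The distance from $\Gamma$ will be measured by
\[
V(y)=\sum_i\bigl(|y_i|-s_i^*y_i\bigr),\qquad c|y|\le V(y)\le C|y| .
\]
On the closed cell $\sigma$ it equals the linear form $\ell_\sigma(y)=\sum_i(\sigma_i-s_i^*)y_i$.

\begin{lemma}\label{l:unique}
Assume {\rm(H1)--(H3)}. Near $x^*$, solutions of \eqref{sys} are unique forward in time and depend continuously on the initial state. They satisfy $V'\le-c$ almost everywhere until they reach $\Gamma$, and then they follow $f^0$.
\end{lemma}

\begin{proof}
Solutions exist, and uniform limits of solutions are solutions (\cite{fil}, \S7). Let a solution start in the cell $\kappa$. Put $\sigma=S(\kappa)$ and
\[
W=\sum_{i\in I(\kappa)}\bigl(|y_i|-s_i^\sigma(x)y_i\bigr)\ \ge\ c\sum_{i\in I(\sigma)}|y_i| .
\]
For a short time $s_i=s_i^\sigma$ for $i\notin I(\kappa)$. Almost everywhere $|y_i|'=s_iy_i'$ and $y'=v^\sigma-M(s-s^\sigma)$. Also $(s_i-s_i^\sigma)v_i^\sigma\le0$ for all $i$, by the definition of $S(\kappa)$. Therefore
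\[
W'=(s-s^\sigma)^Ty'-\sum_{i\in I(\sigma)}(s_i^\sigma)'y_i\le-c|s-s^\sigma|^2+CW .
\]
Since $W$ starts at zero, we get $W=0$ and $s=s^\sigma$. The solution thus follows $f^\sigma$ for a short time. This proves uniqueness, and continuous dependence follows by compactness. Finally,
\[
V'=(s-s^*)^Ty'=-(s-s^*)^TM(x^*)(s-s^*)+O(\varrho),
\]
and $|s-s^*|\ge c$ when $y\ne0$, by (H2).
\end{proof}

In particular $\ell_\sigma(v^\sigma)\le-c$ for every mode $\sigma\ne0$.

We divide a solution into {\it legs}. Let $x\notin\Gamma$ lie in the closed cell $\kappa$, which we call the {\it label} of $x$, and let $\sigma=S(\kappa)$. The leg follows $f^\sigma$ for the least time $\Delta\ge0$ after which a decreasing coordinate vanishes. We choose one such coordinate $y_j$ and call $j$ the {\it exit index}. The end point $x_+$ receives the label $\kappa_+$ obtained from $\sigma$ by setting $\sigma_j=0$.

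A {\it route} from $x_0$ is a sequence of legs, with points $x_n$ and labels $\kappa_n$, which is continued as long as $y\ne0$. Its first label $\kappa_0$ is any mode whose closed cell contains $x_0$. By Lemma~\ref{l:unique} every route traces the solution from $x_0$, and with $V_n=V(g(x_n))$ we have
\begin{equation}\label{time}
\Delta_n\le C(V_n-V_{n+1}),\qquad \sum_n\Delta_n\le CV_0 .
\end{equation}
Several routes occur when two surfaces are reached at the same moment, and some legs may then have zero duration. A route is {\it simple} if each $x_n$ lies in the cell $\kappa_n$ itself. This is what we mean by the absence of simultaneous switchings.

\section{Optimal control problem and adjoint equations}\label{s:ocp}

Suppose that we minimize a function of the final state, and that the trajectory enters $\Gamma$ at $x^*$, strictly inside a control interval. Fix a small time $t_1>0$. The cost is a composition of three maps. The first takes the controls to a state $x_0$ near $x^*$, the second takes $x_0$ to the state $Z(x_0)$ at time $t_1$, and the third takes that state to the cost. Terminal constraints have the same form. The first and the third map are covered by the existing theory when they involve finitely many transversal transitions. Our subject is the map $Z$. We consider it on a ball $\Omega$ about $x^*$, so small that solutions from $\Omega$ reach $\Gamma$ before $t_1$ and well inside the neighborhood of radius $\varrho$.

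The map $(\hat x,\xi)\mapsto\hat x+B(\hat x)\xi$ is a local diffeomorphism from $\Gamma\times\R^k$ to the state space. It defines a projection $x\mapsto\hat x$ onto $\Gamma$ along the relay directions. Let $z(x)$ be the state at time $t_1$ of the sliding motion through $\hat x$, written in a chart of $\Gamma\cap\{t=t_1\}$. Then $(y,z,t)$ are local coordinates. On $\Gamma$ we have $z_xB=0$ and $z_xf^0=0$, so in these coordinates
\begin{equation}\label{field}
f^\sigma=\bigl(v^\sigma,\ O(|y|),\ 1\bigr).
\end{equation}
The end state $Z(x_0)$ is the value of $z$ at the point of entry.

By (H3), following $f^\sigma$ up to the surface $y_j=0$ is a smooth map $x\mapsto x_+$, also for negative durations. Its derivative takes a variation $\delta x=(\eta,\delta z,\delta t)$ to $\delta x_+$, where
\begin{align}
x_+&=x+\Delta f^\sigma(x)+O(\Delta^2),\label{leg0}\\
\delta x_+&=\delta x+\bigl(f^\sigma(x)+O(|\Delta|)\bigr)\delta\Delta+O(|\Delta|\,|\delta x|),\label{leg1}
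\end{align}
and the number $\delta\Delta$ is determined by $(\eta_+)_j=0$. If $\eta\in L_\kappa$, then $\eta_+\in L_{\kappa_+}$. Along a route, a variation $\delta x_0$ with $\eta_0\in L_{\kappa_0}$ thus produces variations $\delta x_n$ with $\eta_n\in L_{\kappa_n}$. We define the {\it truncated derivatives} $G_n$ by
\[
G_n\delta x_0=\delta z_n .
\]
They correspond to resolving $n$ switchings and then projecting onto $\Gamma$.

For a function $\phi(z)$, the vector $G_n^T\phi_z^T$ is obtained from adjoint equations. One starts with the gradient of $\phi\circ z$ at $x_n$ and goes backwards, using at the end of each leg and along it
\begin{equation}\label{adj}
\lambda^-=\lambda^+-\nu\,(g_j)_x^T,\qquad(\lambda^-)^Tf^\sigma=0,\qquad\lambda'=-(f_x^\sigma)^T\lambda .
\end{equation}
Since time is a state variable, the middle condition expresses continuity of the Hamiltonian. These are the jump conditions of \cite{ps1}, up to multiples of the gradients of the active $g_i$, which vanish on the variations considered.

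\section{Calculating reduced gradients for at most three relays}\label{s:three}

In this section and the next we assume (H1)--(H3) and $k\le3$. For $k=3$ we call a cell an {\it octant}, a {\it face} or a {\it ray} when $\dim L_\sigma$ is $3$, $2$ or $1$.

Let us attach a weight $w_\kappa>0$ to each face $\kappa$, with $I(\kappa)=\{i\}$. If $S(\kappa)$ is an octant, $w_\kappa$ is the outgoing normal speed $|v_i^{S(\kappa)}(x^*)|$. Otherwise $w_\kappa$ is half of the smallest modulus of the numbers in (H3). There is $\theta_0<1$ such that every leg in an octant $\sigma$ with exit index $j$ satisfies
\begin{equation}\label{weight}
w_{\kappa_+}\le\theta_0|v_j^\sigma(x^*)| .
\end{equation}
Indeed, if $S(\kappa_+)$ is an octant, it is the one on the other side of the face, and the change of $s_j$ gives $w_{\kappa_+}=|v_j^\sigma(x^*)|-2M_{jj}(x^*)$, where $M_{jj}(x^*)>0$. In the other case the ratio is at most $1/2$.

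We first describe how switchings can accumulate away from $\Gamma$.

\begin{lemma}\label{l:spiral}
Suppose that $y_l\ne0$ throughout six or more consecutive legs, and let $J$ be the set of the other indices. Then $k=3$, and the ray given by $y_J=0$ and the sign of $y_l$ is a mode. All these legs, except possibly the last, run cyclically through the four octants adjacent to that ray.

Number the points of this spiral on the faces by $m=0,1,\dots$, and let $r_m$ be the component of $y_J$ which is free on the $m$th face. For some $\theta<1$ and all variations tangent to the initial face,
\begin{equation}\label{spiral}
|r_m|\le C\theta^m|r_0|,\qquad
|\delta r_m|+|\delta x_{m+1}-\delta x_m|\le C\theta^m\bigl(|\delta r_0|+|r_0||\delta x_0|\bigr).
\end{equation}
Near the initial point, the infinite cyclic composition of the leg maps converges in $C^1$.
\end{lemma}

\begin{proof}
Let $\hat\kappa$ be the cell given by $y_J=0$ and the sign of $y_l$. Each of the legs has its exit index in $J$, so none has the mode $S(\hat\kappa)$. Hence no leg except the last ends with the label $\hat\kappa$. This forces $|J|=2$, and all legs except the last lie in octants. An octant entered through $y_i=0$ cannot be left through $y_i=0$, so the exit indices alternate and the legs go around the ray. Each of the four octants has a decreasing coordinate in $J$. None of the four faces is a mode, since its successor is an octant. The only possibility left is $S(\hat\kappa)=\hat\kappa$.

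Consider a leg from $y_i=0$ to $y_j=0$, and write $v=v^\sigma(x^*)$. By \eqref{leg0}--\eqref{leg1} we have $|\Delta|\le C|r|$ and $|\delta\Delta|\le C(|\delta r|+|r||\delta x|)$, and
\[
r_+=\bigl(-v_i/v_j+O(\varrho)\bigr)r,\qquad
\delta r_+=\bigl(-v_i/v_j+O(\varrho)\bigr)\delta r+O(|r||\delta x|).
\]
Here $w_\kappa=|v_i|$. For small $\varrho$, \eqref{weight} gives $\theta_1<1$ such that
\[
w_{\kappa_+}|r_+|\le\theta_1w_\kappa|r|,\qquad
w_{\kappa_+}|\delta r_+|\le\theta_1w_\kappa|\delta r|+C|r||\delta x| .
\]
Moreover $|\delta x_+-\delta x|\le C(|\delta r|+|r||\delta x|)$. For large $K$ the quantity $|\delta x|+Kw_\kappa|\delta r|$ therefore grows by a factor at most $1+C|r|$ on each leg. Hence $|\delta x_m|\le C|\delta x_0|$, and \eqref{spiral} follows for any $\theta\in(\theta_1,1)$. These estimates hold for the leg maps at all nearby points, with either sign of $r$, which gives the convergence in $C^1$.
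\end{proof}

If a route is infinite and $V_n$ does not tend to zero, then by \eqref{time} the points $x_n$ converge to a point outside $\Gamma$. By Lemma~\ref{l:spiral} the route ends in a spiral around a ray which is a mode, and the variations converge to a vector tangent to the ray. We {\it complete} such a route by one more leg, which runs along the ray to $\Gamma$. From now on all routes are completed in this way.

The main estimate is the following.

\begin{lemma}\label{l:main}
There is $\gamma\in(0,1)$ such that, along every route and for every $\delta x_0$ with $\eta_0\in L_{\kappa_0}$,
\begin{align}
V_n|\delta x_n|&\le CV_n^\gamma V_0^{1-\gamma}|\delta x_0|,\label{mainA}\\
\sum_n|\delta z_{n+1}-\delta z_n|&\le CV_0|\delta x_0|.\label{mainB}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{time}, \eqref{field} and \eqref{leg1}, every leg satisfies
\begin{equation}\label{crude}
|\delta x_+|\le C|\delta x|,\qquad|\delta z_+-\delta z|\le CV|\delta x| .
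\end{equation}
This suffices for the first leg and for the leg which completes a spiral. Every other leg starts with a label $\kappa$ such that $\dim L_\kappa\le2$. For such a leg put $q=1-V_+/V\in[0,1]$, so that $\Delta\le CqV$.

Let $b=w_\kappa|y\wedge\eta|$ if $\dim L_\kappa=2$, where $|y\wedge\eta|$ is the area of the parallelogram spanned by $y$ and $\eta$. Let $b=0$ otherwise. With constants $K_1,K_2\ge1$ to be chosen, define the seminorm
\[
E=V|\delta t|+K_1V|\ell_\kappa(\eta)|+K_2b ,
\]
and put $K=1+K_1+K_2$. Write $\eta=\alpha y+\tilde\eta$ with $\ell_\kappa(\tilde\eta)=0$. Since $\ell_\kappa(y)=V$, we have $cV|\tilde\eta|\le b\le CV|\tilde\eta|$. We split $\delta x$ into the four parts given by $\delta t$, $\alpha y$, $\tilde\eta$ and $\delta z$. Their seminorms are $E_1=V|\delta t|$, $E_2=K_1V^2|\alpha|$, $E_3=K_2b$ and $0$, and $E=E_1+E_2+E_3$. We estimate the image of each part separately.

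{\it The time part.} Here $\eta=0$, so $\delta\Delta=O(\Delta|\delta t|)$ and $\delta x_+=\delta x+O(\Delta|\delta t|)$. If $K\varrho$ is small, then
\[
E_+\le V_+(1+CK\Delta)|\delta t|\le(1-q/2)E_1,\qquad|\delta z_+|\le CqE_1 .
\]

{\it The radial part.} Take $\alpha=1$. Comparing the $j$th components of \eqref{leg0} and \eqref{leg1} gives $\delta\Delta=\Delta+O(\Delta V)$. Hence
\[
\eta_+=y_++O(\Delta V),\qquad\delta t_+=O(\Delta),\qquad\delta z_+=O(\Delta V).
\]
If $K\varrho\le1$, it follows that
\[
E_+\le V_+\bigl(C\Delta+K_1V_++CK\Delta V\bigr)\le(1-q)V^2\bigl(C_1q+K_1(1-q)\bigr),
\]
with $C_1$ independent of $K_1$ and $K_2$. We fix $K_1\ge C_1$. Then $E_+\le(1-q)E_2$ and $|\delta z_+|\le CqE_2$.

{\it The angular part.} It occurs only if $\kappa$ is a face. If $\kappa_+$ is not a face, then $b_+=0$. Otherwise the leg runs through an octant from $y_i=0$ to $y_j=0$. Let $A$ be the projection of the first plane onto the second along $v=v^\sigma(x^*)$. Adding multiples of $v$ does not change $\det(y,\tilde\eta,v)$, so
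\[
|v_j|\,|Ay\wedge A\tilde\eta|=|v_i|\,|y\wedge\tilde\eta|=b .
\]
We have $y_+=Ay+O(\varrho V)$ and $\eta_+=A\tilde\eta+O(\varrho|\tilde\eta|)$. By \eqref{weight},
\[
b_+\le\theta_0b+C\varrho V|\tilde\eta|\le\tfrac12(1+\theta_0)b
\]
for small $\varrho$. By \eqref{crude} the other two terms of $E_+$ are at most $C(1+K_1)b$. We fix $K_2$ so large that $E_+\le\frac14(3+\theta_0)E_3$. Also $|\delta z_+|\le CE_3$ by \eqref{crude}. We now fix $\varrho$ to meet the smallness conditions above, and allow constants to depend on $K$.

{\it The part $\delta z$.} Again $\delta x_+=\delta x+O(\Delta|\delta z|)$, so $E_+\le CV_+\Delta|\delta z|$.

Adding the four parts, with $H=q(E_1+E_2)+E_3\ge qE$, we obtain
\begin{equation}\label{dissip}
E_+\le E-cH+CV_+\Delta|\delta z|,\qquad|\delta z_+-\delta z|\le CH+C\Delta|\delta z| .
\end{equation}
For large $K_3$ the quantity $|\delta z|+K_3E$ thus grows by a factor at most $1+C\Delta$ on each leg. After the first leg $E\le CV_1|\delta x_0|$. By \eqref{time} we get $|\delta z_n|\le C|\delta x_0|$. Summing the first inequality in \eqref{dissip} gives $\sum H\le CV_0|\delta x_0|$, and summing the second gives \eqref{mainB}.

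Since $E$ is comparable to $V(|\eta|+|\delta t|)$, \eqref{crude} and \eqref{dissip} also give
\[
E_+\le\min\{1-cq,\ C(1-q)\}\,E+CV_+\Delta|\delta z| .
\]
For small $\gamma>0$ the minimum is at most $(1-q)^\gamma$ on $[0,1]$: use the second term for $q$ near $1$ and the first elsewhere. Hence, if $V_+>0$,
\[
V_+^{-\gamma}E_+\le V^{-\gamma}E+CV_0^{1-\gamma}\Delta|\delta x_0| .
\]
Summation bounds $V^{-\gamma}E$ by $CV_0^{1-\gamma}|\delta x_0|$. Together with the bound on $\delta z_n$ this is \eqref{mainA}.
\end{proof}

We can now define the {\it derivative along a route}, denoted by $G$. If the route has a last leg, $G\delta x_0$ is the variation of $z$ at its end. Otherwise $G=\lim G_n$, which exists by \eqref{mainB}. It remains to relate $G$ to the map $Z$, although the route may change under arbitrarily small changes of $x_0$.

\begin{theorem}\label{th:three}
Let $k\le3$ and let {\rm(H1)--(H3)} hold at $x^*$. On a sufficiently small ball $\Omega$ about $x^*$ the following statements hold, with constants $C,\gamma>0$ independent of the trajectory.
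\begin{enumerate}
\item[\rm(a)] Along every route, $\|G\|\le C$, $\|G-G_0\|\le C|g(x_0)|$ and $\|G-G_n\|\le C|g(x_n)|^\gamma$.
\item[\rm(b)] The map $Z$ is Lipschitz.
\item[\rm(c)] Let $u\mapsto x_0(u)\in\Omega$ be a $C^1$ map on an open subset of a Euclidean space. For almost every $u$, the derivative of $Z(x_0(u))$ equals $G\,\partial x_0/\partial u$ for every route from $x_0(u)$ whose first label is an orthant.
\item[\rm(d)] If a route from $x_0$ is simple, then the restriction of $Z$ to the cell of $x_0$ is differentiable at $x_0$, with derivative $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two bounds in (a) follow from \eqref{mainB}. The part of a route after $x_n$ is again a route, with first label $S(\kappa_n)$. Hence $|(G-G_n)\delta x_0|\le CV_n|\delta x_n|$, and \eqref{mainA} completes (a).

For $\eps>0$ let $Z_\eps(x_0)$ be the value of $z$ at the first time when $V\le\eps$. By Lemma~\ref{l:unique} the map $Z_\eps$ is continuous, and by \eqref{field} we have $|Z_\eps-Z|\le C\eps^2$. A route reaches the level $\eps$ after finitely many legs, or after finitely many legs and one cyclic spiral. In both cases a partial leg follows, which ends transversally on $\ell_\sigma(y)=\eps$. There are countably many such patterns, including the empty one for $V_0\le\eps$. The initial points which follow a given pattern form a Borel set. By Lemma~\ref{l:spiral}, on that set $Z_\eps$ agrees with a $C^1$ map defined near it. We denote the derivative of that map by $G^\eps$.

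Let the partial leg start at a point $\bar x$, where $\bar V\ge\eps$. By \eqref{mainA}, the variation at its end is bounded by $C|\delta\bar x|\le C\eps^{\gamma-1}|\delta x_0|$. Applying \eqref{mainB} to the rest of the route we get
\begin{equation}\label{Geps}
\|G^\eps-G\|\le C\eps^\gamma .
\end{equation}
For the empty pattern this follows from (a).

We use the following elementary fact. Let $\chi$ be a continuous real function on an interval covered by countably many Borel sets $A_m$. Suppose that on $A_m$ it agrees with a $C^1$ function whose derivative is bounded on $A_m$ by $L$. Then $\chi$ is $L$-Lipschitz. Indeed, we may take the $A_m$ disjoint. The image of $A_m\cap[\alpha,\beta]$ has measure at most $L|A_m\cap[\alpha,\beta]|$, so the interval $\chi([\alpha,\beta])$ has length at most $L(\beta-\alpha)$.

Every point of $\Omega$ has a route whose first label is an orthant, and for such a route all variations $\delta x_0$ are allowed. We apply the above fact on segments in $\Omega$ to the components of $Z_\eps$ and of $Z_{\eps'}-Z_\eps$, where $\eps'<\eps$. By (a) and \eqref{Geps}, $\Lip Z_\eps\le C$ and $\Lip(Z_{\eps'}-Z_\eps)\le C\eps^\gamma$. Letting $\eps'\to0$ we obtain (b) and
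\begin{equation}\label{lip}
\Lip(Z-Z_\eps)\le C\eps^\gamma .
\end{equation}

For (c) take $\eps=1/m$, $m=1,2,\dots$. By the theorems of Rademacher and Lebesgue, almost every $u$ has two properties. The maps $Z\circ x_0$ and all $Z_\eps\circ x_0$ are differentiable at $u$. Also, for each pattern followed by $x_0(u)$, the point $u$ is a density point of the set of parameters which follow that pattern. At such $u$ the derivative of $Z_\eps\circ x_0$ is $G^\eps\partial x_0/\partial u$. Now (c) follows from \eqref{Geps} and \eqref{lip}.

Finally, let the route be simple, and let $\eps$ be small and different from all values of $V$ at the ends of legs. All points of the cell of $x_0$ which are close to $x_0$ follow the same pattern down to the level $\eps$. For finitely many legs this follows from transversality. A spiral is preserved because, by \eqref{spiral}, its tail is short and $y_l$ stays away from zero on it. Thus the restriction of $Z_\eps$ has the derivative $G^\eps$ at $x_0$. By \eqref{Geps} and \eqref{lip}, for $x$ in the cell and in the coordinates $(y,z,t)$,
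\[
\limsup_{x\to x_0}\frac{|Z(x)-Z(x_0)-G(x-x_0)|}{|x-x_0|}\le C\eps^\gamma .
\]
Letting $\eps\to0$ proves (d).
\end{proof}

The estimate \eqref{mainB} also identifies the junction condition at the entry time $\tau$. On vectors tangent to the cell $\kappa_n$, the limiting adjoint variable at $x_n$ differs from the gradient of $\phi\circ z$ by $O(V_n)$. Since $z_xB=0$ on $\Gamma$, the value which it approaches in this sense is determined by
\[
\lambda(\tau^-)=\lambda(\tau^+)-g_x^T\nu,\qquad B^T\lambda(\tau^-)=0,\qquad\nu\in\R^k .
\]
For $k=1$ this is the jump at the entry into sliding stated in \cite{ps1}.

\section{Numerical calculation of reduced gradients}\label{s:num}

In this section $g$ is affine. We use a Radau IIA scheme of order $p$ (\cite{hw}), applied in the original variables. Let $\Psi^\sigma_\tau(x)$ be the result of integrating $x'=f^\sigma(x)$ over a time $\tau$, by steps of size $h$ followed by one shorter step. The scheme preserves the affine first integrals $y_i$, $i\in I(\sigma)$. As its coefficient matrix is invertible, on the closed cell $\sigma$ it coincides with the same scheme applied to the index 2 DAEs of the sliding motion. For a set $J$ of indices let
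\[
P_J(x)=x-B_J(x)M_{JJ}(x)^{-1}g_J(x),
\]
where $B_J$ consists of the columns of $B$ with indices in $J$. Then $g_J(P_J(x))=0$.

\medskip\noindent{\bf Procedure.} Put $\eps=h^p$, and label $x_0$ by a mode whose closed cell contains it.
\begin{enumerate}
\item If $|y|\le\eps$, apply $P_{\{1,\dots,k\}}$, integrate $f^0$ up to time $t_1$, and stop.
\item Suppose that $k=3$ and the label is a face. If there is a ray $\hat\kappa$ which is a mode, with $J=I(\hat\kappa)$, such that $|y_J|\le\eps|y|$ and the remaining coordinate has the sign prescribed by $\hat\kappa$, apply $P_J$ and change the label to $\hat\kappa$.
\item Perform one leg with $\Psi^\sigma$ in place of the exact flow, and go to Step 1.
\end{enumerate}

We denote the result by $Z^h(x_0)$. The stage equations and the scalar equation for the duration of a leg are taken to be solved exactly. Let $G^h$ be the product of the derivatives of all steps and projections, in which the length of each shorter step is differentiated through the equation defining it. Multiplying the transposed factors in reverse order is the discrete adjoint calculation corresponding to \eqref{adj}.

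\begin{theorem}\label{th:num}
Let $k\le3$, let $g$ be affine, and let {\rm(H1)--(H3)} hold at $x^*$. For small $h$, and uniformly for $x_0$ in a small ball about $x^*$, the procedure stops after $O(\log^2h)$ legs and
\[
|Z^h(x_0)-Z(x_0)|\le Ch^p,\qquad\|G^h\|\le C .
\]
If the exact route from $x_0$ with the same first label is simple, then $G^h\to G$ as $h\to0$.
\end{theorem}

\begin{proof}
Uniformly in $h$ we have $\partial_x\Psi^\sigma_\tau=I+O(\tau)$ and $\partial_\tau\Psi^\sigma_\tau(x)=f^\sigma(x)+O(\tau)$, with one-sided derivatives at multiples of $h$. Hence a numerical leg stays in its closed cell and satisfies \eqref{time}, \eqref{leg0} and \eqref{leg1}. Only these properties were used to describe spirals and to prove \eqref{spiral}, \eqref{mainA} and \eqref{mainB}. Those results therefore hold for numerical legs. We start in a ball so small that all points computed before the final sliding phase lie well inside $\Omega$.

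{\it Number of legs.} Consider a run of consecutive legs during which $V$ loses at most a small fixed fraction of its value. By \eqref{time}, the coordinate of $y$ which is initially largest in modulus does not vanish during the run. By Lemma~\ref{l:spiral} the run has fewer than six legs or is a spiral. In a spiral, the projection of Step 2 is applied after $O(|\log\eps|)$ legs at the latest, and then only one leg remains. A maximal run together with the next leg reduces $V$ by a fixed factor, so there are $O(|\log\eps|)$ runs.

{\it The end state.} Let a step of size $h'\le h$ in the mode $\sigma$ lead from $x$ to $\tilde x$. The exact flow of $f^\sigma$ leads to a point within $O(h'^{p+1})$ of $\tilde x$, and $\tilde x$ lies in the closed cell. By (H3) the exact flow cannot leave that closed cell before the time $h'-O(h'^{p+1})$. Hence the solution of \eqref{sys} from $x$ passes within $O(h'^{p+1})$ of $\tilde x$. The map $Z$ is constant along solutions and Lipschitz, so $|Z(\tilde x)-Z(x)|\le Ch'^{p+1}$. The sum over all steps is $O(h^p)$. There are at most two projections, and each moves the state by $O(\eps)$. The final sliding phase adds the usual error $O(h^p)$.

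{\it The bound on $G^h$.} The smooth function $z\circ P_J-z$ is $O(|y|^2)$, because $z_xB=O(|y|)$. Its derivative is therefore $O(|y|)$, so the projections satisfy \eqref{crude}. By \eqref{mainA}, every variation met before the final sliding phase is at most $C\eps^{\gamma-1}|\delta x_0|$. The derivative of the final phase differs by $O(h^p)$ from the derivative of $z$ on $\Gamma$. Indeed, the derivative with respect to the state is the same scheme applied to the variational equation, and the derivative of the local error with respect to the step size is $O(h^p)$. If $\delta z^h$ denotes the variation of $z$ after the last projection, we get
\begin{equation}\label{final}
|G^h\delta x_0-\delta z^h|\le Ch^p\eps^{\gamma-1}|\delta x_0|=Ch^{p\gamma}|\delta x_0| .
\end{equation}
The bound on $G^h$ now follows from \eqref{mainA}, \eqref{mainB} and \eqref{crude}.

{\it Convergence of $G^h$.} Let the exact route be simple, and fix $n$. For small $h$ the first $n$ numerical legs have the same labels as the exact ones, and no projection precedes them. Their end points and variations converge to the exact ones as $h\to0$. If the route is finite, this and \eqref{final} prove the assertion.

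If $V_n\to0$, then by Lemma~\ref{l:main} and \eqref{crude} everything after the $n$th leg changes $\delta z$ by at most $CV_n|\delta x_n|$. This holds for both the exact and the numerical route, each with its own $V_n$ and $\delta x_n$. Thus $\limsup_{h\to0}\|G^h-G\|\le CV_n^\gamma$ for every $n$.

In the remaining case the route spirals onto a ray, and we take $x_n$ far along the spiral. The numerical route then continues the spiral until Step 2 applies. By \eqref{spiral}, the rest of the spiral, and the projection in the numerical case, change the state by $O(|r_n|)$ and the variation by $O(|\delta r_n|+|r_n||\delta x_n|)$. These quantities tend to zero when first $h\to0$ and then $n\to\infty$. The numerical leg along the ray converges with its derivative to the exact one, which is a smooth map. Again $G^h\to G$.
\end{proof}

\section{Systems with four relays}\label{s:four}

We now consider linear systems with constant $a\in\R^4$ and $M\in\R^{4\times4}$,
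\begin{equation}\label{lin}
y'=a-Ms,\qquad z'=y_4,\qquad s_i\in\Sgn y_i .
\end{equation}
The $y$-equation is invariant under a common scaling of $y$ and time. Under (H1)--(H3), Lemma~\ref{l:unique} therefore holds globally. The cost
\[
\phi(y^0)=\int_0^\infty y_4(t)\,dt,\qquad y(0)=y^0,
\]
is the value of $z$ at any time after the entry when $z(0)=0$. It is continuous and homogeneous of degree two. The variable $z$ is the coordinate introduced in Section~\ref{s:ocp}.

Let $\Lambda=\pi$, let $\mu>0$ be a small rational number, and put $\xi_i=4(1-s_i)$. Our reference system is
\begin{equation}\label{ref}
\begin{aligned}
y_1'&=-\mu s_1-s_2,&\qquad y_3'&=\tfrac1{20}(29-49s_1)+\xi_3-\xi_4,\\
y_2'&=s_1-\mu s_2,& y_4'&=\tfrac12(5s_1-3)+\Lambda\xi_3+\xi_4 .
\end{aligned}
\end{equation}
Its matrix $M$ is block triangular, and (H1) holds with $D=\operatorname{diag}(K,K,\Lambda,1)$ for large $K$. The equivalent control is given by $s_1=s_2=0$, $\xi_3=1/(20+20\Lambda)$ and $\xi_4=\xi_3+29/20$, so (H2) holds. Hypothesis (H3) will be obtained by a perturbation. Until then we work with the explicit solutions described next.

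The pair $(y_1,y_2)$ spirals to the origin, and each half turn is shorter than the previous one by the factor $\omega=(1-\mu)^2/(1+\mu)^2$. We put $\rho=\omega^2$ and start on the section
\[
y=R\bigl(0,\ -\tfrac12(1+\mu)^2,\ 1+\zeta,\ 0\bigr),\qquad R>0,\quad\zeta\in X=[-0.12,\,0.3].
\]
Take $R=1$ and write $w=\max(-\zeta,0)$.

During the first half turn, of length $1$, we have $s_1=1$. The velocity of $(y_3,y_4)$ is $(-1,1)$ until $y_3=0$. During the remaining time $w$ the state slides with $\xi_3=1$, and the velocity is $(0,1+\Lambda)$. During the second half turn, of length $\omega$, we have $s_1=-1$. The velocity is $(3.9,-4)$ until $y_4=0$, which takes the time $(1+\Lambda w)/4<0.35$. Then the state slides with $\xi_4=4$, and the velocity is $(-0.1,0)$. For small $\mu$, the coordinate $y_2$ changes sign near the middle of each half turn. The sequence of modes is therefore
\begin{equation}\label{modes}
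({+}{-}{+}{+}),\ \ ({+}{+}{+}{+}),\ \ ({+}{+}\,0\,{+}),\ \ ({-}{+}{+}{+}),\ \ ({-}{+}{+}\,0),\ \ ({-}{-}{+}\,0),
\end{equation}
where the third mode is absent for $\zeta>0$.

The trajectory returns to the section with $R=\rho$ and with $\zeta$ replaced by
\begin{equation}\label{tent}
F(\zeta)=\frac{\max(\zeta,-\Lambda\zeta)}{\rho}-d,\qquad d=1-\frac{1-\omega/10}{\rho}.
\end{equation}
As $\mu\to0$ we have $\rho\to1$ and $d\to1/10$, so $F$ maps $X$ into its interior for small $\mu$. The integral of $y_4$ over the turn is
\[
P(\zeta)=\tfrac12+\tfrac12\Lambda w^2+\tfrac18(1+\Lambda w)^2 .
\]
The cost from the section is $R^2\psi(\zeta)$, where $\psi$ is the unique bounded solution of
\begin{equation}\label{fe}
\psi=P+\rho^2\,\psi\circ F .
\end{equation}

\begin{lemma}\label{l:notquad}
For small rational $\mu>0$, the function $\psi$ is not a polynomial of degree at most two on any subinterval of $X$.
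\end{lemma}

\begin{proof}
Choose $Q(\zeta)=m_2\zeta^2+m_1\zeta+m_0$ so that $Q-\rho^2Q\circ F=P$ for $\zeta\le0$. This requires
\[
(1-\Lambda^2)m_2=\tfrac12\Lambda+\tfrac18\Lambda^2,\qquad(1+\rho\Lambda)m_1=2\rho\Lambda d\,m_2-\tfrac14\Lambda,
\]
and the equation for $m_0$ is solvable since $\rho<1$. For $\zeta\ge0$ we then have $P-Q+\rho^2Q\circ F=e\zeta$, where $e=-2\rho d\,m_2-(1-\rho)m_1$. As $\mu\to0$, $e$ tends to $-m_2/5\ne0$. The function $T=(\psi-Q)/e$ satisfies
\begin{equation}\label{takagi}
T(\zeta)=\max(\zeta,0)+\rho^2T(F(\zeta)).
\end{equation}

Suppose that $T$ has degree at most two on an interval. If $0$ is not interior to the interval, \eqref{takagi} shows that the same is true on its image under $F$. Since $|F'|\ge1/\rho>1$, some image contains $0$ in its interior. Thus $T(\zeta)=T(0)+\beta\zeta+\alpha\zeta^2$ near $0$, and $T(-d+\zeta)=T(-d)+\tilde\beta\zeta+\tilde\alpha\zeta^2$ for small $\zeta\ge0$. The two branches of \eqref{takagi} give
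\[
\alpha=\tilde\alpha=\Lambda^2\tilde\alpha,\qquad\beta=1+\rho\tilde\beta=-\rho\Lambda\tilde\beta .
\]
Hence $\alpha=\tilde\alpha=0$, $\beta=\Lambda/(1+\Lambda)$ and $\tilde\beta=-1/(\rho+\rho\Lambda)$.

Now follow a short interval to the right of $-d$ until its image first contains $0$ in its interior. The function $T$ is affine on each image. By \eqref{takagi}, a slope $m$ becomes $(m-1)/\rho$ under the right branch and $-m/(\rho\Lambda)$ under the left one. So a finite composition of these two maps takes $\tilde\beta$ to $\beta$.

Keep this composition fixed, and regard its value at $\tilde\beta$ as a rational function of the variable $\Lambda$. Its coefficients are rational, and by induction it has a finite nonpositive limit as $\Lambda\to\infty$. It therefore differs from the function $\Lambda/(1+\Lambda)$. The two cannot agree at the transcendental number $\pi$, which is a contradiction.
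\end{proof}

\begin{theorem}\label{th:four}
There are a nonempty open set of pairs $(a,M)\in\R^4\times\R^{4\times4}$ satisfying {\rm(H1)--(H3)} and a nonempty open cone $\mathcal K\subset\R^4$ with the following property. For each of these systems \eqref{lin} and every $y^0\in\mathcal K$,
\[
\limsup_{\tau\to0}\frac{|\phi(y^0+\tau e_3)-\phi(y^0)|}{|\tau|}=\infty ,
\]
where $e_3$ is the third unit vector. Moreover, the truncated derivatives $G_n$ are unbounded along every route from $y^0$.
\end{theorem}

\begin{proof}
Fix a small rational $\mu$. We take all pairs $(a,M)$ which are sufficiently close to \eqref{ref} and satisfy (H3). They form a nonempty open set, on which (H1) and (H2) hold.

{\it The perturbed return map.} The cells in \eqref{modes} remain modes, and their constant velocities change only slightly. At the end of each leg, the coordinates which are not zero by the label stay away from zero, with one exception. At the end of the second leg, either $y_1$ or $y_3$ may vanish first. If $y_3$ does, then $y_1$ keeps decreasing in the third mode. If $y_1$ does, then $y_3$ increases in the fourth mode. Thus \eqref{modes} still describes the solution, with or without its third mode.

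The return map is continuous, and it is linear and invertible on each of two sectors of the section. The cost of one turn is a quadratic form on each sector. Consequently \eqref{fe} remains true with a function $\rho(\zeta)<1$ in place of the constant $\rho$. The left and the right branch meet at a turning point near $0$. On each branch $\rho$ and $\rho F$ are affine and $P$ is quadratic, with coefficients close to those of the reference system. The solution $\psi$ of \eqref{fe} is the sum of a uniformly convergent series, so it depends continuously on $(a,M)$ in the maximum norm.

If $\mu$ and then the perturbation are small enough, the following properties hold.
\begin{enumerate}
\item[(i)] $F(X)\subset X$ and $|F'|\le4$.
\item[(ii)] $\min\rho^2\cdot\min|F'|$ is at least $3$ on the left branch and at least $0.99$ on the right one.
\item[(iii)] $F(\zeta)\le\zeta-0.09$ on the right branch, so an orbit uses that branch at most four times in a row.
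\item[(iv)] Points within $0.01$ of the turning point are mapped into the interior of the left branch.
\end{enumerate}

{\it Oscillation of $\psi$.} For a closed interval $A\subset X$ let $\err(A)$ be the distance, in the maximum norm on $A$, from $\psi$ to the polynomials of degree at most two. By Lemma~\ref{l:notquad} and compactness, for the reference system $\err(A)$ has a positive lower bound over all intervals of length $0.01$. By the continuous dependence of $\psi$, for small perturbations
\begin{equation}\label{long}
\err(A)\ge c\quad\text{whenever }|A|\ge0.01 .
\end{equation}

Let $A$ lie in one branch. Invertible linear maps preserve quadratic forms. So for each $Q$ of degree at most two there is $\tilde Q$ of degree at most two with $Q=P+\rho^2\tilde Q\circ F$ on $A$. By \eqref{fe}, $\err(F(A))\le\err(A)/\min\rho^2$. By (ii), applying $F$ divides the ratio $\err(A)/|A|$ by at least $3$ or $0.99$, according to the branch. It multiplies $|A|$ by at least the same number.

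Start with an interval $A_0$ shorter than $0.01$, and repeat the following operation while the length is below $0.01$. If the turning point is interior to the interval, cut there and keep the longer part; then apply $F$. A cut at most halves the length and at most doubles the ratio. Let $n_L$ and $n_R$ count the uses of the two branches. By (iii), $n_R\le4(n_L+1)$, and by (iv) there are at most $n_L+1$ cuts. The length is therefore multiplied, and the ratio divided, by at least
\[
3^{n_L}\,0.99^{4(n_L+1)}\,2^{-(n_L+1)}\ge c\,1.4^{n_L}.
\]
Hence the process stops, and by \eqref{long} we get $\err(A_0)/|A_0|\ge c\,1.4^{n_L}$. By (i), $4^{5n_L+4}|A_0|\ge0.01$. Since $\log1.4/(5\log4)>1/25$, we conclude that
\begin{equation}\label{osc}
\max_{A_0}\psi-\min_{A_0}\psi\ \ge\ \err(A_0)\ \ge\ c|A_0|^{24/25}.
\end{equation}
So the difference quotients of $\psi$ are unbounded at every point of $X$.

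{\it The cone.} Choose a point strictly inside the leg $({-}{+}{+}{+})$ of the reference trajectory with $\zeta=0$. Let $\mathcal K$ be the cone generated by a small ball about it. From $y^0\in\mathcal K$ the solution reaches the section after three legs, with $\zeta$ in the interior of $X$. Here $R$ and $R\zeta$ are linear in $y^0$. Also $\partial\zeta/\partial y_3^0\ne0$, since this derivative equals $1/R$ for the reference system. The cost is a quadratic form in $y^0$ plus $R^2\psi(\zeta)$, and \eqref{osc} gives the first assertion.

{\it The truncated derivatives.} Let $\zeta_n=F^n(\zeta)$ and $R_n=\prod_{m<n}\rho(\zeta_m)$. For a start on the section with $R=1$, the turn number $n$ adds $R_n^2P(\zeta_n)$ to $z$. Along any route the derivative of this term with respect to $\zeta$ is
\[
R_n^2\,(F^n)'\Bigl(P'(\zeta_n)+2P(\zeta_n)\sum_{m<n}\frac{\rho'(\zeta_m)}{\rho(\zeta_m)}\,\frac{(F^m)'}{(F^n)'}\Bigr).
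\]
By (ii) and (iii), $R_n^2|(F^n)'|\to\infty$ and $\sum_{m<n}|(F^m)'/(F^n)'|\le C$. For small perturbations $|\rho'|$ is small, while $|P'|\ge\Lambda/5$ on the left branch. That branch is used infinitely often, so the displayed terms are unbounded, and so are their partial sums. The derivative with respect to $R$ contributes only bounded terms. Hence $G_ne_3$ is unbounded.
\end{proof}

The cone $\mathcal K$ meets every neighborhood of the origin, so parts (a)--(c) of Theorem~\ref{th:three} fail for $k=4$. Adding decoupled relays $y_i'=-s_i$ gives examples for every $k>4$.

The same failure occurs for derivatives with respect to controls. Add a control $u$ to the equation for $y_3$, and fix $y^0\in\mathcal K$. Let $u=u_1$ on a short initial interval and $u=u_2$ afterwards. Then $u_1$ shifts the state within $\mathcal K$ in the direction $e_3$, and $u_2$ perturbs $a$ within the open set of the theorem. The cost is therefore differentiable at no pair $(u_1,u_2)$ in a neighborhood of zero.

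\section{Conclusions}

Under (H1)--(H3), and with at most three relays, the adjoint approach does not need a bound on the number of switchings before the entry into a sliding mode. The end state is locally Lipschitz, and the adjoint calculation gives its derivative almost everywhere. For affine switching functions a finite Radau IIA procedure computes the end state with the classical order, and its gradients converge along simple routes. With four relays the same hypotheses allow a cost which has no gradient anywhere on an open set, so no improvement of the integration scheme can extend these results to that case.

The positive results are local and concern the entry only. We have not treated exits from the intersection or points at which (H3) fails, and we have not established an order in $h$ for the discrete gradients.

\begin{thebibliography}{99}

\bibitem{bek} A. Bernard and A. El Kharroubi, ``R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$'', {\it Stochastics Stochastics Rep.}, vol. 34, pp. 149--167, (1991).

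\bibitem{bskr} S. A. Burden, S. S. Sastry, D. E. Koditschek and S. Revzen, ``Event-selected vector field discontinuities yield piecewise-differentiable flows'', {\it SIAM J. Appl. Dyn. Syst.}, vol. 15, pp. 1227--1267, (2016).

\bibitem{csr} C. Chase, J. Serrano and P. J. Ramadge, ``Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems'', {\it IEEE Trans. Automat. Control}, vol. 38, pp. 70--83, (1993).

\bibitem{die} L. Dieci, ``Sliding motion on the intersection of two manifolds: spirally attractive case'', {\it Commun. Nonlinear Sci. Numer. Simul.}, vol. 26, pp. 65--74, (2015).

\bibitem{di} P. Dupuis and H. Ishii, ``On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications'', {\it Stochastics Stochastics Rep.}, vol. 35, pp. 31--62, (1991).

\bibitem{fil} A. F. Filippov, {\it Differential Equations with Discontinuous Righthand Sides}, Kluwer, Dordrecht, (1988).

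\bibitem{gfb} S. Gal\'an, W. F. Feehery and P. I. Barton, ``Parametric sensitivity functions for hybrid discrete/continuous systems'', {\it Appl. Numer. Math.}, vol. 31, pp. 17--47, (1999).

\bibitem{hw} E. Hairer and G. Wanner, {\it Solving Ordinary Differential Equations II}, Springer, Berlin, (1996).

\bibitem{kmy} J. L. Kaplan, J. Mallet-Paret and J. A. Yorke, ``The Lyapunov dimension of a nowhere differentiable attracting torus'', {\it Ergodic Theory Dynam. Systems}, vol. 4, pp. 261--281, (1984).

\bibitem{lsc} Y. J. Lootsma, A. J. van der Schaft and M. K. \c{C}aml{\i}bel, ``Uniqueness of solutions of linear relay systems'', {\it Automatica}, vol. 35, pp. 467--478, (1999).

\bibitem{man} A. Mandelbaum, ``The dynamic complementarity problem'', unpublished manuscript, (1989).

\bibitem{mzw} I. Matei, M. Zhenirovskyy and A. Wong, ``Differentiable parameter optimization for DAEs with state-dependent events'', arXiv:2605.05395, (2026).

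\bibitem{nsad} A. Nurkanovi\'c, M. Sperl, S. Albrecht and M. Diehl, ``Finite elements with switch detection for direct optimal control of nonsmooth systems'', {\it Numer. Math.}, vol. 156, (2024); arXiv:2205.05337.

\bibitem{ps0} R. Pytlak and D. Suski, ``Algorithms for optimal control of hybrid systems with sliding motion'', arXiv:2101.04754, (2021).

\bibitem{ps1} R. Pytlak and D. Suski, ``Numerical procedure for optimal control of hybrid systems with sliding modes'', Parts I and II, arXiv preprints, (2021).

\bibitem{sa} D. E. Stewart and M. Anitescu, ``Optimal control of systems with discontinuous differential equations'', {\it Numer. Math.}, vol. 114, pp. 653--695, (2010).

\bibitem{utk} V. I. Utkin, {\it Sliding Modes in Control and Optimization}, Springer, Berlin, (1992).

\end{thebibliography}
\end{document}
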